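\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\newtheorem{Def}{Definition}[section]
\newtheorem{As}[Def]{Assumption}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Theorem}[Def]{Theorem}
\newtheorem{Test}[Def]{Hypothesis Test}
\newtheorem{Rm}[Def]{Remark}
\newtheorem{Int}[Def]{Interpretation}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mun}{\widehat{\mu}_n}
\newcommand{\aMS}{\alpha_{\textnormal{MS}}}
\newcommand{\aND}{\alpha_{\textnormal{ND}}}

\begin{document}
\title{Modes of Gaussian Norms and the Limits of a Test for Uniqueness of Descriptors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
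Eltzner's test for uniqueness of descriptors looks for a second mode among the distances between bootstrap and sample descriptors. Its power theorem assumes that the Euclidean norm of the limiting Gaussian vector is unimodal, which was conjectured to hold for every covariance. We prove this conjecture and construct examples which show how far it extends. For a centered Gaussian vector $Y$ in a separable Hilbert space or in a normed plane, $\|Y\|^\gamma$ is unimodal for all $\gamma\ge1$. In dimension three, unimodality can fail for the maximum norm, and there is a single norm for which the number of modes is unbounded as the covariance varies. In sufficiently high dimension it can also fail for the $\ell^s$ norms with $s=1$ or $s>2$, and for each power $0<\gamma<1$ of the Euclidean norm. If the bootstrap has a Gaussian limit and the noise added by the test has the same scale $n^{-1/2}$, the test is consistent for Riemannian distances and for all norms in dimension two. With the maximum norm in dimension three and a fixed level for the mode search, its p-value can tend to one for the mean of a normal distribution.
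\end{abstract}

\section{Introduction}

Most inference for M-estimators presupposes that the population loss has only one minimizer, the \emph{descriptor}. Close to populations with several minimizers, even estimation meets an obstruction, see \citet{HEH24}. A hypothesis test which can support the assumption of uniqueness was proposed by \citet{E20}. It records the distances of bootstrap descriptors from the sample descriptor, adds a little noise, and searches the resulting numbers for modes with the multiscale method of \citet{DW08}. A second mode is attributed to a second minimizer. As only distances enter, the test is defined for any metric on the parameter space.

For this reasoning to be sound, one minimizer must produce only one mode. In regular problems the rescaled distances converge to the norm $\|Y\|$ of a centered Gaussian vector. The power theorem in \citet[Theorem~4.10]{E20} treats the Euclidean norm and takes unimodality of $\|Y\|$ as a hypothesis, Assumption~4.9 there. It is conjectured in that article that the hypothesis holds for every covariance matrix.

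The \emph{square} of the Euclidean norm is self-decomposable, hence unimodal by the theorems of \citet{W71} and \citet{Y78}. Recent preprints by \citet{S26} and \citet{WY26} on powers of generalized gamma convolutions extend this reasoning to higher powers. It does not apply to the norm itself, which is not infinitely divisible. For other norms, irregular behavior is known in infinite dimension. \citet{HSD79} showed that the density of a Gaussian supremum norm can have infinitely many local maxima, and \citet{RT86} found uniformly convex norms with unbounded density. These results do not tell in which dimension a second mode first appears, or whether the dimension bounds the number of modes.

Here, we answer these questions and settle the conjecture. The variable $\|Y\|^\gamma$ is unimodal for all $\gamma\ge1$ in Hilbert spaces (Theorem~\ref{theo:hilbert}) and in all normed planes (Theorem~\ref{theo:plane}). Both statements are sharp. For each $0<\gamma<1$ the first one fails in some finite dimension (Theorem~\ref{theo:powers}). The second one fails in dimension three for the maximum norm (Theorem~\ref{theo:cube}), and in that dimension there is no bound on the number of modes at all, even for one fixed norm (Theorem~\ref{theo:many}). There are also high-dimensional counterexamples for the $\ell^s$ norms with $s=1$ and $s>2$ (Theorem~\ref{theo:ls}). We do not settle the range $1<s<2$.

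Let us outline the arguments. For the conjecture, we compare the density of the squared norm with the Bessel function generated by the two largest eigenvalues of the covariance. Up to a certain point the density is log-concave. Beyond that point, a maximum principle shows that it is a subsolution of the corresponding Bessel equation, which excludes a second mode of the norm. For the examples, we let one or two variances tend to infinity. The lower tail of $\|Y\|$ is then described by expected chord lengths or areas of sections of the unit ball. In dimension three, the density can be made constant up to an exponentially small term, and the sign of this term can be controlled through small creases of the unit sphere.

Finally, we return to the test, with noise of standard deviation $n^{-1/2}$. Given a Gaussian limit of the bootstrap, its power tends to one for Euclidean norms and for all norms in dimension two, whenever the number of bootstrap samples tends to infinity and the level of the mode search tends to zero (Theorem~\ref{theo:power}). For the maximum norm in dimension three, and a fixed or slowly decreasing level of the mode search, its power can tend to zero for the mean of a normal population (Theorem~\ref{theo:nopower}).

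\section{Unimodality on a Hilbert Space}

\subsection{Preliminaries}

Throughout, $\xi,\xi_0,\xi_1,\dots$ are independent standard normal variables with density $\varphi$ and distribution function $\Phi$. We write $|\cdot|$ for a Euclidean or Hilbert norm, $\|\cdot\|$ for a general norm and $x_+=\max(x,0)$.

A law on $\R$ is \emph{unimodal} if its distribution function is convex to the left of some point and concave to the right of it. A \emph{mode} of a continuous density is a local maximum. We use two classical facts, see \citet[Chapter~1]{DJ88}. The second is due to \citet{I56}.
\begin{enumerate}[(U1)]
\item Weak limits of unimodal laws are unimodal.
\item The convolution of a unimodal law with a log-concave density is unimodal.
\end{enumerate}

A centered Gaussian vector whose covariance has rank $k\ge1$ can be written as $Y=CZ$, with $Z$ standard normal in $\R^k$ and $C$ injective. With $\rho(\omega):=1/\|C\omega\|$, polar coordinates give the density of $\|Y\|$ as
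\begin{align}
v(r)=(2\pi)^{-k/2}\,r^{k-1}\int_{S^{k-1}}\rho(\omega)^k e^{-r^2\rho(\omega)^2/2}\,d\omega\,,\qquad r>0\,.\label{eq:polar}
\end{align}
The right hand side is analytic on $\R$ and strictly decreasing to zero for large $r$. In particular, $v$ is bounded and has finitely many modes.

For the examples we need a notion of multimodality which is stable under approximation.

\begin{Def}[Valleys]\label{def:valley}
A continuous function $G$ has \emph{$k$ valleys} if there are disjoint compact intervals $I_0<I_1<\dots<I_{2k}$ of positive length such that, for each odd $i$, the mean slope of $G$ on $I_i$ is strictly smaller than on $I_{i-1}$ and on $I_{i+1}$. A random variable has \emph{$k$ low valleys} if its distribution function $F$ is continuous and has $k$ valleys with $F(\max I_{2k})<1/2$.
\end{Def}

Suppose that such a variable has a continuous density on $\R$ which vanishes at infinity. By the mean value theorem, the density takes alternately high and low values at $2k+1$ points, so it has at least $k+1$ modes. By \eqref{eq:polar}, this applies to the Gaussian norms and their powers in all counterexamples below.

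\begin{Lem}[Transfer of Valleys]\label{lem:transfer}
Let all random variables below have continuous distribution functions.
\begin{enumerate}[(i)]
\item Having $k$ low valleys is invariant under increasing affine maps. If $R$ has $k$ low valleys and $R_j\to R$ in distribution, then $R_j$ has $k$ low valleys for large $j$.
\item Let $c_L\to\infty$ and $c_L\Prob(R_L\le r)\to G(r)$ for all $r>0$ as $L\to\infty$. If $G$ has $k$ valleys in $(0,\infty)$, then $R_L$ has $k$ low valleys for large $L$.
\item A continuous function which is strictly concave on one interval and strictly convex on a later one has a valley.
\end{enumerate}
\end{Lem}

\begin{proof}
Definition~\ref{def:valley} consists of finitely many strict inequalities between values of the function. This gives (i), and also (ii) because there $\Prob(R_L\le r)\to0$. For (iii), choose two consecutive subintervals of the concave part, with mean slopes $s_0>s_1$, and two of the convex part, with mean slopes $s_2<s_3$. Then $\min(s_1,s_2)<\min(s_0,s_3)$.
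\end{proof}

\subsection{The Conjecture and the Critical Exponent}

\begin{Theorem}[Unimodality of Hilbert Norms]\label{theo:hilbert}
Let $Y$ be a centered Gaussian vector in a separable Hilbert space of finite or infinite dimension. Then $|Y|^\gamma$ is unimodal for every $\gamma\ge1$.
\end{Theorem}

\begin{proof}
The variable $|Y|^2$ has the law of $\sum_i\lambda_i\xi_i^2$ with summable $\lambda_i\ge0$. It is a limit in distribution of finite sums of this form with at least seven terms and distinct positive weights. By (U1) it suffices to treat such a sum. Let $f$ be its density and $\ell:=f'/f$. The density of $|Y|^\gamma$ at the point $x^{\gamma/2}$ is $\frac2\gamma x^{1-\gamma/2}f(x)$. Its derivative has the sign of
\begin{align*}
\psi(x):=x\ell(x)+1-\gamma/2\,.
\end{align*}
At a zero of $\psi$ we have $x\ell(x)\ge-1/2$, so $\psi'(x)<0$ by Proposition~\ref{prop:key} in the appendix. Hence $\psi$ has at most one zero, and there it passes from positive to negative values.
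\end{proof}

The case $\gamma=1$ is the conjecture of \citet{E20}. Thus Assumption~4.9 of that article holds for every nonzero covariance. The conjectured exponent turns out to be the smallest possible one.

\begin{Theorem}[Sharpness of the Exponent]\label{theo:powers}
For every $0<\gamma<1$ there are a dimension $p$ and a nondegenerate centered Gaussian vector $Y$ in $\R^p$ such that $|Y|^\gamma$ has a low valley.
\end{Theorem}

\begin{proof}
For $s>0$ and $1/s<\beta<1$, the function $G_{s,\beta}(r):=(r^s-1)_+^\beta$ satisfies
\begin{align}
G_{s,\beta}''(r)=s\beta r^{s-2}(r^s-1)^{\beta-2}\big((s\beta-1)r^s-(s-1)\big)\,,\qquad r>1\,.\label{eq:model}
\end{align}
This is negative near $1$ and positive for large $r$, so $G_{s,\beta}$ has a valley. For $R_L:=(1+L^2\xi_0^2)^{\gamma/2}$ we have $L\sqrt{\pi/2}\,\Prob(R_L\le r)\to G_{2/\gamma,1/2}(r)$. By Lemma~\ref{lem:transfer}, we can fix $L$ such that $R_L$ has a low valley. For $Y=(L\xi_0,k^{-1/2}\xi_1,\dots,k^{-1/2}\xi_k)$, the law of large numbers gives $|Y|^\gamma\to R_L$ as $k\to\infty$, and Lemma~\ref{lem:transfer}(i) applies.
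\end{proof}

\begin{Rm}
Theorem~\ref{theo:hilbert} does not extend to square roots of all generalized gamma convolutions, that is, of weak limits of sums of independent gamma variables. If $\Gamma$ is gamma distributed with shape $3/4$, then $1+L\Gamma$ belongs to that class. The rescaled distribution function of its square root converges to a multiple of $G_{2,3/4}$, so the square root has a low valley for large $L$.
\end{Rm}

\section{Unimodality on a Normed Space}

\subsection{Dimension Two}

In the plane, no condition on the norm is needed. We combine the radial decomposition with a kernel which creates no additional modes, as \citet{DP90} and \citet{Yu17} do for sums of two gamma variables. Convexity enters through an area inequality, Lemma~\ref{lem:sector} in the appendix.

\begin{Theorem}[Unimodality in Normed Planes]\label{theo:plane}
For every norm on $\R^2$, every centered Gaussian vector $Y$ in $\R^2$ and every $\gamma\ge1$, the variable $\|Y\|^\gamma$ is unimodal.
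\end{Theorem}

\begin{proof}
By (U1) and a linear change of coordinates, we may assume that $Y$ is standard normal and the unit ball is a polygon. Let $\rho(\theta):=1/\|(\cos\theta,\sin\theta)\|$. By \eqref{eq:polar}, the density of $\|Y\|^\gamma$ at $r^\gamma$ is a constant multiple of
\begin{align*}
Q(r):=r^{2-\gamma}\int_0^{2\pi}\rho(\theta)^2e^{-r^2\rho(\theta)^2/2}\,d\theta\,.
\end{align*}
This is decreasing if $\gamma\ge2$, so let $1\le\gamma<2$. Define
\begin{align}
A(t):=\int_0^{2\pi}\rho(\theta)^2\,\one\{\rho(\theta)\le t\}\,d\theta\,,\qquad H(t):=t^{\gamma-2}A(t)\,.\label{eq:A}
\end{align}
The function $H$ vanishes near zero and is nondecreasing up to $\max\rho$ by Lemma~\ref{lem:sector}. From there on it is a multiple of $t^{\gamma-2}$. Hence $y\mapsto H(e^{-y})$ is proportional to a unimodal density. Inserting $e^{-r^2\rho^2/2}=\int_\rho^\infty r^2te^{-r^2t^2/2}\,dt$ and substituting $t=e^{-y}$, we get
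\begin{align*}
Q(e^x)=\int_\R H(e^{-y})\,\kappa(x-y)\,dy\,,\qquad\kappa(u):=\exp\big((4-\gamma)u-\tfrac12e^{2u}\big)\,.
\end{align*}
As $\kappa$ is integrable and log-concave, the claim follows from (U2).
\end{proof}

\subsection{Dimension Three}

\begin{Theorem}[The Maximum Norm]\label{theo:cube}
There is a nondegenerate centered Gaussian vector $Y$ in $\R^3$ such that $\|Y\|_\infty=\max_i|Y_i|$ has a low valley.
\end{Theorem}

\begin{proof}
Let $Y=(L\xi_0+\xi_1,\,L\xi_0-\xi_1,\,\sigma\xi_2)$, so that $\|Y\|_\infty=\max(L|\xi_0|+|\xi_1|,\sigma|\xi_2|)$. Write $\Psi:=2\Phi-1$ and $U(r):=\E[(r-|\xi_1|)_+]$, so $U'=\Psi$ on $(0,\infty)$. Conditioning on $\xi_1$ and using dominated convergence, we find
\begin{align*}
L\sqrt{\pi/2}\;\Prob(\|Y\|_\infty\le r)\to G(r):=U(r)\Psi(r/\sigma)
\end{align*}
as $L\to\infty$. Since $\Psi''(r)=-r\Psi'(r)$,
\begin{align*}
G''(r)=\Psi'(r)\Psi(r/\sigma)+\Psi'(r/\sigma)\left(\frac{2\Psi(r)}{\sigma}-\frac{rU(r)}{\sigma^3}\right).
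\end{align*}
For $\sigma=1$ this gives $G''(3)=3\Psi'(3)(\Psi(3)-U(3))<0$, because $U(3)\ge3-\E|\xi_1|>2$. Fix $\sigma<1$ so close to $1$ that still $G''(3)<0$. Then $G''(r)/\Psi'(r)\to1$ as $r\to\infty$. Thus $G$ is strictly concave near $3$ and strictly convex for large $r$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

The next example shows that not even a weakened form of Theorem~\ref{theo:plane}, with a bounded number of modes, holds in dimension three. For $j\ge1$ let
\begin{align*}
\eps_j:=2^{-4^j}\,,\qquad t_j:=\sqrt{1+\eps_j^4}\,,\qquad g(t):=\sum_{j=1}^\infty\eps_j\,(t/t_j-1)_+\,.
\end{align*}
Note that $\eps_{j+1}=\eps_j^4$ and $\sum_j\eps_j<1$. The function $g$ is convex, nondecreasing and unbounded, and it vanishes on $[0,1]$. Therefore
\begin{align*}
K:=\Big\{(z,y_1,y_2)\in\R^3:\ |z|+|y_1|+g\Big(\sqrt{y_1^2+y_2^2}\Big)\le1\Big\}
\end{align*}
is the unit ball of a norm $\|\cdot\|_K$.

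\begin{Theorem}[Unbounded Number of Modes]\label{theo:many}
Let $Y_L\sim N(0,\textnormal{diag}(L^2,1,1))$. For every $k$, the variable $\|Y_L\|_K$ has $k$ low valleys for all sufficiently large $L$. In particular, the number of modes of its density tends to infinity with $L$.
\end{Theorem}

\begin{proof}
Write $Y_L=(L\xi_0,V)$ with $V=(\xi_1,\xi_2)$. Then $\|Y_L\|_K\le r$ holds exactly if
\begin{align*}
L|\xi_0|\le w(r):=r-|\xi_1|-\sum_j\eps_j\,(|V|/t_j-r)_+\,.
\end{align*}
By dominated convergence, $L\sqrt{\pi/2}\,\Prob(\|Y_L\|_K\le r)\to G(r):=\E[w(r)_+]$. The function $w_+$ is $2$-Lipschitz. For fixed $r>0$, almost surely $w(r)\neq0$ and $|V|\neq t_jr$ for all $j$. So we may differentiate under the expectation,
\begin{align*}
G'(r)=\E\big[(1+S)\,\one\{w(r)>0\}\big]\,,\qquad S:=\sum_j\eps_j\,\one\{|V|>t_jr\}\in[0,1]\,.
\end{align*}
On $\{|V|<r\}$ the integrand equals one. The event $\{|V|>r\}$ has probability $e^{-\tau}$, where $\tau:=r^2/2$. Conditionally on it, $V=r\sqrt{1+U}(\cos\theta,\sin\theta)$, where $U$ is exponential with rate $\tau$ and $\theta$ is uniform and independent of $U$. Then $S=\sum_j\eps_j\one\{U>\eps_j^4\}$, and $w(r)\le0$ is equivalent to
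\begin{align*}
|\cos\theta|\ge1-\delta(U)\,,\qquad\delta(u):=1-\frac{1-g(\sqrt{1+u})}{\sqrt{1+u}}\,.
\end{align*}
Since $0\le g(t)\le t-1$ for $t\ge1$, the number $\delta(u)$ lies between $1-(1+u)^{-1/2}$ and twice that value. Consequently $h(u):=\Prob(|\cos\theta|\ge1-\delta(u))$ lies between two positive constant multiples of $\min(1,\sqrt u)$. With $\E_\tau$ denoting expectation given $|V|>r$, we obtain
\begin{align}
\sqrt\tau\,e^\tau\big(G'(r)-1\big)=\sqrt\tau\sum_i\eps_ie^{-\tau\eps_i^4}-\sqrt\tau\;\E_\tau\big[(1+S)h(U)\big]\,.\label{eq:balance}
\end{align}
As $\tau U$ is standard exponential, the subtracted term stays between two positive constants for all $\tau\ge1$. The first term on the right oscillates. At $\tau=\eps_j^{-4}$ it is at least $e^{-1}\eps_j^{-1}$, which tends to infinity. At $\tau=\eps_j^{-6}$, splitting the sum after $i=j$ shows that it is at most
\begin{align*}
\eps_j^{-3}\big(\exp(-\eps_j^{-2})+2\eps_j^4\big)\to0\,.
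\end{align*}
By \eqref{eq:balance}, $G'$ is alternately larger and smaller than one along an increasing sequence of points. Short intervals around these points show that $G$ has $k$ valleys for every $k$. Lemma~\ref{lem:transfer}(ii) completes the proof.
\end{proof}

By \eqref{eq:polar}, no single Gaussian vector in finite dimension gives infinitely many modes, so Theorem~\ref{theo:many} cannot be strengthened in that direction.

\subsection{The $\ell^s$ Norms}

\begin{Theorem}[Counterexamples for $\ell^s$ Norms]\label{theo:ls}
Let $s=1$ or $2<s<\infty$. Then there are a dimension $p$ and a nondegenerate centered Gaussian vector $Y$ in $\R^p$ such that $\|Y\|_s=(\sum_i|Y_i|^s)^{1/s}$ has a low valley.
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:ls}.
\end{proof}

\begin{Rm}
By Lemma~\ref{lem:transfer}(i), any fixed number of low valleys survives a small change of the norm. Hence for each $k$ there is a smooth, strictly convex norm on $\R^3$ with a Gaussian vector giving at least $k$ modes. Likewise, dimension three suffices in Theorem~\ref{theo:ls} for large $s$, and the theorem extends to all $s>1$ sufficiently close to $1$. We do not know whether unimodality always holds for some $s\in(1,2)$.
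\end{Rm}

\section{Hypothesis Test}

We recall the test of \citet[Section~4]{E20}. Let $\mun$ be the descriptor of a sample of size $n$, and let $\mu^{*1}_{n,n},\dots,\mu^{*B}_{n,n}$ be the descriptors of $B$ bootstrap samples of size $n$. With a metric $d$ on the parameter space and noise independent of everything else, put
\begin{align*}
d_j:=d(\mun,\mu^{*j}_{n,n})+n^{-1/2}\xi_j\,.
\end{align*}
The noise is written as $N(0,n^{-1/2})$ in that article. We read the second parameter as the standard deviation, which matches the rescaling by $n^{1/2}$ in its proofs.

The method of \citet{DW08} at level $\aMS$, applied to $d_1,\dots,d_B$, returns a family of \emph{rising} and a family of \emph{falling} open intervals. Let $d_-$ be the smallest right end point of a falling interval. Let $d_+$ be the smallest left end point of a rising interval which exceeds $d_-$. In both cases $\min\emptyset=\infty$.

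\begin{Test}[\citealp{E20}]\label{test}
The null hypothesis is that the population descriptor is not unique. The test statistic is $T_d:=\frac2B\,\#\{j:d_j>d_+\}$ and the p-value is $p_d:=\min(1,T_d)$. The null hypothesis is rejected at level $\aND\in(0,1)$ if $T_d<\aND$.
\end{Test}

We use three properties of the multiscale method for an i.i.d.\ sample $x_1,\dots,x_B$ from a density. They are contained in Sections~2 and~3 and Theorem~4.1(a) of \citet{DW08}.
\begin{enumerate}[(M1)]
\item The method is scale equivariant, and $(a,b)$ can only be rising if $\sum_{a<x_j<b}\big(2\frac{x_j-a}{b-a}-1\big)>0$.
\item With probability at least $1-\aMS$, there is no rising interval on which the density is nonincreasing and no falling interval on which it is nondecreasing.
\item Fix $\aMS$ and a bounded interval $J$, and let $B\to\infty$ along a sequence of differentiable densities. If their derivatives are bounded below on $J$ by a positive constant, then $J$ contains a rising interval with probability tending to one. The analogue holds for falling intervals.
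\end{enumerate}

\begin{As}[Gaussian Bootstrap Limit]\label{as:boot}
There are a norm $\|\cdot\|$ on $\R^p$ and a vector $Y\sim N(0,\Sigma)$ with $\Sigma\neq0$ such that the conditional law of $\sqrt n\,d(\mun,\mu^{*1}_{n,n})$, given the sample, converges weakly in probability to the law of $\|Y\|$.
\end{As}

For a Riemannian distance, this holds with a Euclidean norm whenever the bootstrap central limit theorem holds with nonzero covariance. For the ordinary mean of data in $\R^p$ with covariance $\Sigma\neq0$ and $d(x,y)=\|x-y\|$, it holds for every norm, by the bootstrap central limit theorem for means of \citet{BF81}.

Under Assumption~\ref{as:boot}, let $f_n$ be the conditional density of $x_j:=\sqrt n\,d_j$, and let $f$ and $F$ be the density and the distribution function of $\|Y\|+\xi$. By passing to subsequences and using dominated convergence, it suffices in the next two proofs to argue conditionally on a data sequence along which the weak convergence holds. The translates of $\varphi$, $\varphi'$ and $\varphi''$ are uniformly bounded and uniformly Lipschitz. Together with Chebyshev's inequality, this gives for $n,B\to\infty$ and each $t\in\R$
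\begin{align}
f_n^{(i)}\to f^{(i)}\ \text{uniformly}\quad(i=0,1,2)\,,\qquad\tfrac1B\,\#\{j:x_j\le t\}\to F(t)\ \text{in probability}\,.\label{eq:conv}
\end{align}

\begin{Theorem}[Asymptotic Test Power]\label{theo:power}
Let Assumption~\ref{as:boot} hold with a Euclidean norm, or with $p\le2$ and any norm. Fix $\aND\in(0,1)$. Then $\Prob(T_d<\aND)\to1$ whenever $n\to\infty$, $B\to\infty$ and $\aMS\to0$, with no condition on the relative rates.
\end{Theorem}

\begin{proof}
By Theorems~\ref{theo:hilbert} and~\ref{theo:plane}, the bounded density $v$ of $\|Y\|$, extended by zero, is unimodal about some $r_0$. Thus $dv$ is a finite signed measure, and $(r-r_0)\,dv(r)$ is nonpositive and not zero. Hence
\begin{align*}
\frac{f'(t)}{\varphi(t-r_0)}=\int\exp\Big((t-r_0)(r-r_0)-\tfrac12(r-r_0)^2\Big)\,dv(r)
\end{align*}
has a strictly negative derivative in $t$. It follows that $f$ has exactly one critical point $z$ and that $f''(z)<0$. Moreover $z>0$, since $f'(0)>0$.

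Choose $M_1>M_0>z$ such that
\begin{align*}
2(1-F(M_0))<\aND\,,\qquad 2(1-F(M_1))<F(M_1)-F(M_0)\,.
\end{align*}
Since distances are nonnegative, $f_n$ is nondecreasing on $(-\infty,0]$. By \eqref{eq:conv}, for large $n$ there is therefore a point $z_n\in(0,M_0)$ such that $f_n$ is nondecreasing on $(-\infty,z_n]$ and nonincreasing on $[z_n,4M_1]$.

On the event in (M2) we have $\sqrt n\,d_->z_n$, and every rising interval $(a,b)$ for the $x_j$ with $a>z_n$ satisfies $b>4M_1$. Suppose that such an interval has $a\le M_0$. For $x\in(a,M_1]$ we have $\frac{x-a}{b-a}\le\frac xb\le\frac14$. So the sum in (M1) is at most
\begin{align*}
-\tfrac12\,\#\{j:M_0<x_j\le M_1\}+\#\{j:x_j>M_1\}\,.
\end{align*}
This bound does not depend on $(a,b)$, and by \eqref{eq:conv} it is negative with probability tending to one. Thus $\sqrt n\,d_+>M_0$ with probability at least $1-\aMS-o(1)$. The claim now follows from \eqref{eq:conv} and the choice of $M_0$.
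\end{proof}

The restriction on the norm cannot be dropped.

\begin{Theorem}[Loss of Power for a Normal Mean]\label{theo:nopower}
Let $(\R^p,\|\cdot\|)$ be one of the spaces from Theorems~\ref{theo:cube}, \ref{theo:many} and~\ref{theo:ls}, for instance $\R^3$ with the maximum norm. There is a positive definite $\Sigma$ with the following property. If Test~\ref{test} with $d(x,y)=\|x-y\|$ is applied to the ordinary mean of an i.i.d.\ sample from $N(0,\Sigma)$, then
\begin{align*}
\Prob(p_d=1)\to1
\end{align*}
for every fixed $\aMS\in(0,1)$ and every sequence $B=B_n\to\infty$. The same holds if $\aMS\to0$ sufficiently slowly.
\end{Theorem}

\begin{proof}
Let $Y_0$ be a nondegenerate centered Gaussian vector such that $\|Y_0\|$ has a low valley. By Lemma~\ref{lem:transfer}(i), $\|cY_0\|+\xi=c(\|Y_0\|+\xi/c)$ has a low valley for large $c$. Let $\Sigma$ be the covariance of $Y:=cY_0$, so that Assumption~\ref{as:boot} holds.

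By the mean value theorem there are $z_0<z_1<z_2$ with $f(z_0)>f(z_1)<f(z_2)$ and $F(z_2)<1/2$. Hence $f'<0$ on a compact interval $J_-\subset(z_0,z_1)$ and $f'>0$ on a compact interval $J_+\subset(z_1,z_2)$. By \eqref{eq:conv} and (M3), with probability tending to one $J_-$ contains a falling and $J_+$ a rising interval for the $x_j$. In that case $\sqrt n\,d_+\le z_2$, so
\begin{align*}
T_d\ge\tfrac2B\,\#\{j:x_j>z_2\}\,.
\end{align*}
The right hand side converges in probability to $2(1-F(z_2))>1$. The last claim follows by a diagonal argument.
\end{proof}

\begin{Int}
In Theorem~\ref{theo:nopower}, the loss is the squared Euclidean distance, so every population, sample and bootstrap loss function has exactly one local minimum. The second mode comes solely from the metric used to compare descriptors. Under Assumption~\ref{as:boot}, this cannot happen for a Riemannian distance, and three is the smallest dimension in which it can happen for a norm. The valleys in our examples carry little mass, and we make no claim that they are detected for values of $B$ used in practice. The examples limit this test with noise of scale $n^{-1/2}$. They do not rule out other tests.
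\end{Int}

\appendix

\section{Auxiliary Result Used in the Proof of Theorem~\ref{theo:hilbert}}

\begin{Prop}[Preparation for Unimodality]\label{prop:key}
Let $p\ge7$ and $\lambda_1>\dots>\lambda_p>0$. Let $f$ be the density of $\sum_{i=1}^p\lambda_i\xi_i^2$ and $\ell:=f'/f$. Then for all $x>0$
\begin{align*}
x\ell(x)\ge-\tfrac12\quad\Longrightarrow\quad\big(x\ell(x)\big)'<0\,.
\end{align*}
\end{Prop}

The proof starts from the usual convolution equation for an infinitely divisible density. Its first step is a variant of the log-concavity arguments for self-decomposable laws in \citet{Y78}. The second step treats the range in which log-concavity can fail.

\begin{proof}
By \eqref{eq:polar}, $f(x)$ is $x^{p/2-1}$ times a positive analytic function on $\R$. Thus $f$, extended by zero, belongs to $C^2(\R)$. Also $\ell(x)\to\infty$ as $x\downarrow0$, and $\ell'<0$ near zero. Put $a_i:=1/(2\lambda_i)$, so that $0<a_1<\dots<a_p$, and define
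\begin{align*}
(\mathcal R_ih)(x):=\int_0^xe^{-a_i(x-y)}h(y)\,dy\,.
\end{align*}
With $D:=d/dx$ we have $(D+a_i)\mathcal R_if=f$. Since $f(0)=f'(0)=0$, we also have $D^k\mathcal R_if=\mathcal R_iD^kf$ for $k=1,2$. Differentiating the Laplace transform $\prod_i(1+s/a_i)^{-1/2}$ of $f$ gives
\begin{align}
2xf(x)=\sum_{i=1}^p(\mathcal R_if)(x)\,.\label{eq:conveq}
\end{align}
Let $x_*:=\inf\{x>0:\ell(x)\le-a_1\}\in(0,\infty]$.

\medskip\noindent\emph{Step 1: the range $x<x_*$.} The functions $u_i:=\mathcal R_if/f$ satisfy
\begin{align}
u_i'(x)=1-(a_i+\ell(x))u_i(x)=\frac1{f(x)}\int_0^xe^{-a_i(x-y)}f(y)\big(\ell(y)-\ell(x)\big)\,dy\,.\label{eq:u}
\end{align}
By \eqref{eq:conveq}, $\sum_iu_i=2x$. Differentiating the first equality in \eqref{eq:u} and summing over $i$, we get
\begin{align}
2x\ell'=-\sum_i(a_i+\ell)u_i'\,.\label{eq:ellprime}
\end{align}
Suppose that $\ell'$ has a zero in $(0,x_*)$, and consider the first one. There all $u_i'$ are positive by \eqref{eq:u}, and all $a_i+\ell$ are positive, contradicting \eqref{eq:ellprime}. Hence $\ell'<0$ and $u_i'>0$ on $(0,x_*)$. Using $\sum_iu_i'=2$ in \eqref{eq:ellprime}, we conclude that on this interval
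\begin{align*}
2(x\ell)'=-\sum_ia_iu_i'<0\,.
\end{align*}

\noindent\emph{Step 2: the range $x\ge x_*$.} Assume $x_*<\infty$ and let $\bar a:=(a_1+a_2)/2$. The density of $\lambda_1\xi_1^2+\lambda_2\xi_2^2$ is $e^{-\bar ax}I(x)$, where
\begin{align*}
I(x):=\frac{\sqrt{a_1a_2}}\pi\int_0^\pi\cosh\Big(\frac{a_2-a_1}2\,x\cos\theta\Big)\,d\theta
\end{align*}
is positive and nondecreasing on $[0,\infty)$. So $e^{\bar ax}f(x)=\int_0^xI(x-y)h(y)\,dy$ with a positive continuous function $h$, namely $e^{\bar ay}$ times the density of the remaining sum. Differentiation gives
\begin{align}
f'+\bar af>0\qquad\text{on }(0,\infty)\,.\label{eq:pos}
\end{align}
Let $m:=(D+a_1)(D+a_2)f$. We apply $(D+a_1)(D+a_2)$ to \eqref{eq:conveq}. The left hand side becomes $2xm+4(f'+\bar af)$, and the first two terms on the right become $2(f'+\bar af)$. Therefore
\begin{align}
xm+f'+\bar af=\frac12\sum_{i=3}^p\mathcal R_im\,.\label{eq:bessel}
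\end{align}

Define $W(x):=e^{a_2x}(f'(x)+a_1f(x))$, so that $W'=e^{a_2x}m$ and $W=0$ on $(-\infty,0]$. For $i\ge3$ and $b_i:=a_i-a_2>0$, integration by parts yields
\begin{align*}
e^{a_2x}(\mathcal R_im)(x)=\int_0^xe^{-b_i(x-y)}W'(y)\,dy=\int_{-\infty}^xb_ie^{-b_i(x-y)}\big(W(x)-W(y)\big)\,dy\,.
\end{align*}
Call $x>0$ a \emph{record} if $W(x)\le W(y)$ for all $y\le x$. At a record, the right hand side of \eqref{eq:bessel} is nonpositive, and hence $m(x)<0$ by \eqref{eq:pos}.

The point $x_*$ is a record, since $W>0$ on $(0,x_*)$ and $W(x_*)=0$. If $m$ had a first zero $x_1>x_*$, then $W$ would decrease on $[x_*,x_1]$. So $x_1$ would be a record and $m(x_1)<0$, a contradiction. Thus $W$ decreases on $[x_*,\infty)$ and every $x\ge x_*$ is a record. In particular,
\begin{align}
f'+a_1f\le0\qquad\text{and}\qquad xm+f'+\bar af\le0\qquad\text{on }[x_*,\infty)\,.\label{eq:sub}
\end{align}

On this interval put $\eta:=-(\ell+a_1)\ge0$ and $c:=\ell+a_2$, which is positive by \eqref{eq:pos}. Then $m/f=\ell'-\eta c$ and $\ell+\bar a=(c-\eta)/2$. The second inequality in \eqref{eq:sub} becomes
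\begin{align*}
x\ell'\le c\,\big(x\eta-\tfrac12\big)+\tfrac12\eta\,.
\end{align*}
If $x\ell\ge-1/2$, then $x\eta=-x\ell-xa_1<1/2$. It follows that
\begin{align*}
(x\ell)'=\ell+x\ell'\le-a_1-\eta+\tfrac12\eta<0\,.
\end{align*}
This proves the claim.
\end{proof}

\section{Auxiliary Results for Normed Spaces}

\subsection{Auxiliary Result Used in the Proof of Theorem~\ref{theo:plane}}

\begin{Lem}\label{lem:sector}
For a norm on $\R^2$ whose unit ball is a polygon, the function $A$ in \eqref{eq:A} is continuous, and $A(t)/t$ is nondecreasing on $(0,\max\rho]$.
\end{Lem}

\begin{proof}
The circle splits into finitely many arcs, inside each of which $\rho$ is smooth with nonzero derivative. Hence $A$ is continuous, and for all but finitely many $t$
\begin{align*}
A'(t)=\sum_{\theta:\,\rho(\theta)=t}\frac{t^2}{|\rho'(\theta)|}\,.
\end{align*}
It suffices to show $A(t)\le tA'(t)$ for each such $t<\max\rho$. The set $\{\rho<t\}$ is a finite union of open arcs, whose end points are the solutions of $\rho(\theta)=t$. Each arc is shorter than $\pi$, since $\rho$ has period $\pi$ and exceeds $t$ somewhere. It is therefore covered by the two quarter circles which start at its end points and lead into it.

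Let $\theta_0$ be the left end point of such an arc, so $\rho'(\theta_0)<0$. Near $(\cos\theta_0,\sin\theta_0)$ the norm agrees with a linear form, and by convexity it dominates that form everywhere. This means
\begin{align*}
\frac1{\rho(\theta_0+u)}\ge\frac{\cos u}t+\frac{|\rho'(\theta_0)|}{t^2}\sin u\,.
\end{align*}
Since $\int_0^{\pi/2}(a\cos u+b\sin u)^{-2}\,du=1/(ab)$ for $a,b>0$, we obtain
\begin{align*}
\int_0^{\pi/2}\rho(\theta_0+u)^2\,du\le\frac{t^3}{|\rho'(\theta_0)|}\,.
\end{align*}
Right end points are treated symmetrically. Summing over all end points gives $A(t)\le tA'(t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:ls}}\label{app:ls}

\emph{The case $2<s<\infty$.} For $R_L:=(1+L^s|\xi_1|^s+L^s|\xi_2|^s)^{1/s}$, the functions $L^2\,\Prob(R_L\le r)$ converge to a positive multiple of $G_{s,2/s}(r)$, which has a valley by \eqref{eq:model}. Fix $L$ such that $R_L$ has a low valley. Let $c_k:=(k\,\E|\xi|^s)^{-1/s}$ and $Y=(L\xi_1,L\xi_2,c_k\xi_3,\dots,c_k\xi_{k+2})$. Then $\|Y\|_s\to R_L$ as $k\to\infty$, and Lemma~\ref{lem:transfer}(i) applies.

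\medskip\noindent\emph{The case $s=1$.} For $a>0$ let $M:=\xi_2^2/(2a)$ and $T:=|\xi_1|$, and consider
\begin{align*}
R_L:=|L\xi_0|+\tfrac12|L\xi_0+\xi_1|+M\,.
\end{align*}
The set $\{z\in\R:|z|+\frac12|z+\xi_1|\le u\}$ has length $\frac83\big((u-T/2)_+-\frac12(u-T)_+\big)$. By dominated convergence,
\begin{align*}
\tfrac38\sqrt{2\pi}\,L\;\Prob(R_L\le r)\to G(r):=\E\big[(r-M-T/2)_+-\tfrac12(r-M-T)_+\big]\,.
\end{align*}
So $G''$ is the density of $M+T/2$ minus half the density of $M+T$. Since $M$ has density $\sqrt{a/(\pi r)}\,e^{-ar}$,
\begin{align*}
G''(r)&=\sqrt{a/(\pi r)}\;e^{-ar}\big(J_{1/2}(a,r)-\tfrac12J_1(a,r)\big)\,,\\
J_c(a,r)&:=\E\big[e^{acT}(1-cT/r)^{-1/2}\,\one\{cT<r\}\big]=\frac{2r}c\int_0^1\frac{e^{aru}\,\varphi(ru/c)}{\sqrt{1-u}}\,du\,.
\end{align*}
The last expression is continuous in $(a,r)$, and the part with $u>1/2$ decays faster than any power of $r$. On $\{cT\le r/2\}$ we use $(1-u)^{-1/2}=1+u/2+O(u^2)$ with $u=cT/r$. Writing $\Lambda(a):=\E[e^{aT}]=2e^{a^2/2}\Phi(a)$, we get for fixed $a$ and $r\to\infty$
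\begin{align}
J_{1/2}(a,r)-\tfrac12J_1(a,r)=\Big(\Lambda(a/2)-\tfrac12\Lambda(a)\Big)+\frac{\Lambda'(a/2)-\Lambda'(a)}{4r}+O(r^{-2})\,.\label{eq:l1}
\end{align}
The constant term equals $1/2$ at $a=0$ and is negative for large $a$. Let $a_0$ be its smallest positive zero. As $\Lambda'$ is strictly increasing, \eqref{eq:l1} shows that for $a=a_0$ there is an $r_0$ with $G''(r_0)<0$. Fix $a<a_0$ so close to $a_0$ that still $G''(r_0)<0$. The constant term is now positive, so $G''(r)>0$ for large $r$. By Lemma~\ref{lem:transfer}, we can fix $L$ such that $R_L$ has a low valley.

It remains to approximate $R_L$ by translates of $\ell^1$ norms. Let $b:=\sqrt{2\pi}/(2a)$, and for $\eta>0$ consider the nondegenerate Gaussian vector
\begin{align*}
Y=\Big(L\xi_0,\ \tfrac12(L\xi_0+\xi_1),\ \frac{b(\xi_3+\eta\xi_2)}{k\eta^2},\ \dots,\ \frac{b(\xi_{k+2}+\eta\xi_2)}{k\eta^2}\Big)\,.
\end{align*}
We have $\E|\xi+t|=\E|\xi|+t^2/\sqrt{2\pi}+o(t^2)$ as $t\to0$. By the law of large numbers, conditionally on $\xi_2$, it follows that $\|Y\|_1-b\eta^{-2}\,\E|\xi|\to R_L$ in distribution when first $k\to\infty$ and then $\eta\to0$. Lemma~\ref{lem:transfer}(i) gives the claim. \qed

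\end{document}
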